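# Finite-time stabilization of degenerate singular and other parabolic equations by one model-free impulse feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit linear impulse feedback that depends only on the time horizon. It stabilizes in finite time the degenerate singular heat equation for all sub-critical and critical parameters and every control set of positive measure. The pulse at a point is a weighted sum of earlier values of the state at that point. The same instants and weights work for every self-adjoint system with a Hölder observation estimate at one time. Locally, they also work for heat equations with analytic nonlinearity and for the Navier–Stokes equations near rest. A second set of weights locally stabilizes, in finite time, every nondegenerate steady state of these heat equations, without knowledge of the equation or of the steady state. Finally, one linear law that is not pointwise handles non-self-adjoint systems under quantitative controllability, observability and smoothing assumptions. Measurements are assumed exact.

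## 1 Introduction

We consider the impulse controlled equation
$$\partial_t y-(x^\alpha y_x)_x-\frac{\mu}{x^\beta}\,y=0\quad\text{in }(0,1)\times\big((0,T)\setminus\{\tau_k\}\big),\tag{1.1}$$
with $y(\cdot,0)=y_0\in L^2(0,1)$ and $y(1,t)=0$. At $x=0$ we impose $y=0$ if $\alpha<1$, and $x^\alpha y_x=0$ if $\alpha\ge1$. At the instants $\tau_k\uparrow T$, the state receives pulses supported in $\omega\subset(0,1)$. Throughout, $0<T\le1$, $0\le\alpha<2$, and
$$\big(0<\beta<2-\alpha,\ \mu\in\mathbb R\big)\quad\text{or}\quad\big(\alpha\neq1,\ \beta=2-\alpha,\ \mu\le\tfrac14(1-\alpha)^2\big).\tag{1.2}$$

Zouhair, El Guermai and Ouelddris [22] treat the finite-time stabilization of (1.1) for $\omega=(0,a)$. Following [15, 3], they use pulses $\mathbf 1_\omega L_k(y(t_k))$. The operators $L_k$ read the whole state, and building them requires the eigenfunctions and the solution of one control problem for each of them. Other methods of rapid or finite-time stabilization also need the equation. They use backstepping kernels [6], spectral projectors [19, 20] or Riccati operators [21].

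Feedbacks that need no model have given weaker conclusions. The damping $-k\mathbf 1_\omega y$ requires a large control region [2]. The adaptive controllers of [10] are nonlinear and stabilize asymptotically. Miller's linear periodic controllers [13] concern compact sets of finite-dimensional plants. Pyragas' delayed feedback [16] needs no description of its target, but whether it stabilizes depends on the equation.

We show that the operators $L_k$ can be replaced by *numbers*, and that the same numbers serve for all the equations considered.

**Definition 1.1.** A *pointwise law* consists of instants $0=\tau_0<\tau_1<\cdots\uparrow T$ and, for each $k\ge1$, finitely many instants $t_{k,j}\in(\tau_{k-1},\tau_k)$ and real weights $c_{k,j}$. It acts by
$$y(x,\tau_k)=y(x,\tau_k^-)-\mathbf 1_\omega(x)\sum_j c_{k,j}\,y(x,t_{k,j}).\tag{1.3}$$
It is *noninvasive* if $\sum_jc_{k,j}=0$ for every $k$.

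A noninvasive law leaves every steady state untouched. In Section 3 we define two pointwise laws $\mathcal F_0$ and $\mathcal F_1$ by explicit formulas. **They depend on $T$ only**, and $\mathcal F_1$ is noninvasive. The estimate we prove is
$$\|y(t)\|+\sum_{\tau_k>t}\|y(\tau_k)-y(\tau_k^-)\|\le C_T\exp\Big(-\frac1T\,e^{\sqrt{T/(T-t)}}\Big)\|y_0\|,\qquad 0\le t<T.\tag{1.4}$$
The constant $C_T$ depends on the equation, although the law does not.

**Theorem 1.2.** *Let $A$ be self-adjoint and bounded above on a real Hilbert space $H$, and put $S(t)=e^{tA}$. Let $P$ be self-adjoint with $0\le P\le I$. Assume that for some $K,\sigma\ge1$ and $\rho\in(0,1)$,*
$$\|S(t)v\|\le e^{Kt^{-\sigma}}\|P^{1/2}S(t)v\|^{\rho}\|v\|^{1-\rho},\qquad v\in H,\quad 0<t\le1.\tag{1.5}$$
*Apply $\mathcal F_0$ to $y'=Ay$, with $P$ in place of $\mathbf 1_\omega$. Then (1.4) holds for all $y_0\in H$. The same is true for $\mathcal F_1$ if $0$ is not in the spectrum of $A$. If $\sigma=1$, one can take $C_T=e^{C/T}$ with $C$ independent of $T$.*

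For (1.1), the hypothesis is supplied by the next result.

**Theorem 1.3.** *Assume (1.2), and let $\omega\subset(0,1)$ have positive measure. Then the operator of (1.1) satisfies (1.5) with $P=\mathbf 1_\omega$, $\sigma=1$ and $\rho=\frac12$. Hence the single law $\mathcal F_0$ stabilizes (1.1) in time $T$ for all such $\alpha,\beta,\mu,\omega$.*

An estimate of this form was proved in [11] for $\omega=(0,a)$, and the removal of this restriction is posed as an open question in [22, Remark 1]. For $\mu=0$ and open $\omega$, see [3, 4].

Estimate (1.5) with $\sigma=1$ also holds for the Dirichlet operator $\Delta+V$, $V\in L^\infty$, on any bounded $C^2$ domain and for any nonempty open $\omega$ [15, Theorem 2.1]. It holds for $\Delta$ on $\mathbb R^d$ when $\omega$ is thick [18]. So $\mathcal F_0$ stabilizes all these equations too. Its cost has the order $e^{C/T}$ obtained by model-based designs [19].

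The same linear laws apply to nonlinear equations.

**Theorem 1.4.** *Let $\Omega\subset\mathbb R^d$ be a smooth bounded connected domain and let $\omega\subset\Omega$ be nonempty and open. Impose homogeneous Dirichlet conditions.*

*(a) Let $f:\mathbb R\to\mathbb R$ be real analytic and $F\in L^\infty(\Omega)$. Let $y_e$ be a bounded steady state of $\partial_ty=\Delta y+f(y)+F$ such that $0$ is not an eigenvalue of $\Delta+f'(y_e)$. Under $\mathcal F_1$, the difference $y-y_e$ satisfies (1.4) in $L^\infty$ whenever $\|y_0-y_e\|_\infty\le1/C_T$. If $y_e=0$, the same holds under $\mathcal F_0$ without the eigenvalue condition.*

*(b) Let $d\in\{2,3\}$. Consider the Navier–Stokes equations with any positive viscosity, with the pulses of $\mathcal F_0$ as the only body force. Then (1.4) holds in $L^4$ for solenoidal data with $\|y_0\|_{L^4}\le1/C_T$.*

*In both cases $C_T=e^{C/T}$, with $C$ independent of $T$.*

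Thus $\mathcal F_1$ locally stabilizes all nondegenerate steady states at once, whatever their Morse index, without being told what they are.

Our last theorem gives up the pointwise form in exchange for dropping self-adjointness. Let $\Pi_\ell$ be the projection of $\ell^2$ onto its first $\ell$ coordinates.

**Theorem 1.5.** *There is a linear law, depending on $T$ only, with the following property. At instants $\tau_k\uparrow T$ it produces vectors $h_k\in\ell^2$, each computed from finitely many earlier samples of coordinates of an output $Qy\in\ell^2$. Let $A$ generate an analytic semigroup $S$ on a real Hilbert space $H$, and let $B:\ell^2\to H$ and $Q:H\to\ell^2$ be bounded. Assume that for some $K,\sigma\ge1$ and all $0<t\le1$, $v\in H$, $\ell\ge1$:*

* *(i) $S(t)v+\int_0^tS(t-r)Bu(r)\,dr=0$ for some $u$ with $\|u\|_{L^2(0,t;\ell^2)}\le e^{Kt^{-\sigma}}\|v\|$;*
* *(ii) $\|S(t)v\|\le e^{Kt^{-\sigma}}\|QS(\cdot)v\|_{L^2(0,t;\ell^2)}$;*
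* *(iii) $\|S(t)B(I-\Pi_\ell)\|+\|(I-\Pi_\ell)QS(t)\|\le e^{Kt^{-\sigma}}\ell^{-1/K}$.*

*Then all solutions of $y'=Ay$, $y(\tau_k)=y(\tau_k^-)+Bh_k$ satisfy (1.4), with $C_T=e^{C/T}$ if $\sigma=1$.*

**Remark 1.** The mechanism behind Theorem 1.2 is as follows. Solutions are analytic in time. Hence the value that $y(x,\cdot)$ would take after a further time $2s$ without control can be extrapolated from an arbitrarily short record, by a formula that does not involve the equation. We subtract this forecast on $\omega$ and repeat many times. The system then carries out a Landweber iteration [9] for its own impulse control problem. The filter $S(2s)$ plays the role of the spectral projector in Xiang's feedback [19], but it can be measured.

Section 2 contains the functional setting and the proof of Theorem 1.3. Section 3 defines the two laws and proves Theorems 1.2 and 1.4. Section 4 proves Theorem 1.5.

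## 2 Functional setting

Write $Au=(x^\alpha u')'+\mu x^{-\beta}u$. Vancostenoble's inequality [17] states that for $\nu>0$ and $0<\gamma<2-\alpha$ there is $\delta>0$ such that
$$\int_0^1x^\alpha u'^2+\delta\int_0^1u^2\ge\frac{(1-\alpha)^2}4\int_0^1\frac{u^2}{x^{2-\alpha}}+\nu\int_0^1\frac{u^2}{x^\gamma},\qquad u\in C_c^\infty(0,1).$$
Take $\gamma=\beta$ and $\nu=|\mu|+1$ if $\beta<2-\alpha$. Otherwise take $\nu=1$ and any admissible $\gamma$. This gives
$$\int_0^1x^{-\gamma}u^2\le\langle-Au,u\rangle+\delta\|u\|^2.\tag{2.1}$$

We realize $-A$ as the Friedrichs extension from $C_c^\infty(0,1)$, which is the variational meaning of the boundary conditions in (1.1). By Fatou's lemma, (2.1) holds on $D(A)$. The equation is regular away from $0$, so
$$\|u\|_{H^2(a,1)}\le C_a(\|u\|+\|Au\|),\qquad u\in D(A),\quad 0<a<1.\tag{2.2}$$
By (2.1) and (2.2), $A$ has compact resolvent.

Linear and nonlinear equations will be treated together through the following notion.

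**Definition 2.1.** Let $H,A,P$ be as in Theorem 1.2. An *admissible flow* is a local semiflow $\Phi_t$ on a real Banach space $X$, continuously embedded in $H$, with the following properties for some $K\ge1$ and $\vartheta\in(0,1)$. Here $\Sigma=\{0<|z|<\vartheta,\ |\arg z|<\vartheta\}$, and spaces are complexified where needed.

1. $P$ is bounded on $X$, and $\|S(t)\|_{H\to X}\le Kt^{-K}$ for $0<t\le1$.
2. $S(z)$ is holomorphic on $\Sigma$ with values in $\mathcal L(X)$, and $\|S(z)\|_{X\to X}\le K$.
3. If $\|v\|_X\le\vartheta$, then $t\mapsto\Phi_tv$ extends holomorphically to $\Sigma$, and $\|\Phi_zv-S(z)v\|_X\le K\|v\|_X^2$.

The linear flow $\Phi=S$ on $X=H$ is admissible.

**Lemma 2.2.** *In Theorem 1.4, the flow of $y-y_e$ in (a) and the Navier–Stokes flow in (b) are admissible.*

*Proof.* In (a), take $H=L^2$, $X=L^\infty$, $P=\mathbf 1_\omega$, $A=\Delta+f'(y_e)$ and
$$\mathcal N(u)=f(y_e+u)-f(y_e)-f'(y_e)u.$$
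Properties 1 and 2 follow from the Gaussian bounds for the heat kernel. The map $\mathcal N$ is holomorphic near $0$ in $L^\infty$.

In (b), let $H$ and $X$ be the solenoidal subspaces of $L^2$ and $L^4$. Let $A$ be the Stokes operator, $\mathbb P$ the Leray projector, $P=\mathbb P\mathbf 1_\omega$ and $\mathcal N(u)=-\mathbb P\operatorname{div}(u\otimes u)$. The projector $\mathbb P$ is bounded on $L^4$, and $S$ is analytic on $X$ [8]. The spectral theorem and the Gagliardo–Nirenberg inequality give, on $\Sigma$,
$$\|S(z)\|_{H\to X}\le C|z|^{-d/8},\qquad\|S(z)\mathbb P\operatorname{div}\|_{L^2\to H}\le C|z|^{-1/2}.$$

In both cases $\mathcal N(0)=0$, and for small $u,w$,
$$\|S(z)(\mathcal N(u)-\mathcal N(w))\|_X\le C|z|^{-7/8}(\|u\|_X+\|w\|_X)\|u-w\|_X.$$
So, for small $v$, the map
$$u\mapsto S(z)v+z\int_0^1S((1-\xi)z)\,\mathcal N(u(\xi z))\,d\xi$$
is a contraction on the holomorphic functions $\Sigma\to X$ bounded by $2K\|v\|_X$. Its fixed point extends the mild solution. Property 3 follows after adjusting $K$ and $\vartheta$. ∎

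### 2.1 Observation at one time

The next implication is known; see [15, Theorem 2.1].

**Lemma 2.3.** *Let $A\le\delta$ be self-adjoint, with $\delta\ge0$, and let $0\le P\le I$. Suppose that for all $\Lambda\ge1$ and all $u$ in the spectral subspace $\{-A\le\Lambda^2\}$,*
$$\|u\|\le e^{C\Lambda}\|P^{1/2}u\|.\tag{2.3}$$
*Then (1.5) holds with $\sigma=1$ and $\rho=\frac12$.*

*Proof.* Split $S(t)v$ at the level $\Lambda^2$ and use $C\Lambda\le t\Lambda^2/2+C^2/(2t)$. With $Z=e^{t\Lambda^2/2}$, this yields
$$\|S(t)v\|\le2e^{C^2/(2t)}\big(Z\|P^{1/2}S(t)v\|+Z^{-1}\|v\|\big)\qquad\text{for every }Z\ge e^{1/2}.$$
Choose $Z^2=e^{1+\delta}\|v\|/\|P^{1/2}S(t)v\|$, or let $Z\to\infty$ if the denominator vanishes. ∎

*Proof of Theorem 1.3.* It suffices to prove (2.3) for large $\Lambda$, with $\Lambda^2\ge\delta$ and $\|u\|=1$. We expand in powers of the spectral parameter, as in the flatness method [12].

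Choose $x_0$ and $r$ such that $[x_0-6r,x_0+6r]\subset(0,1)$ and $E=\omega\cap(x_0-r,x_0+r)$ has positive measure. Let $D_\varrho$ be the complex disc with centre $x_0$ and radius $\varrho$.

*Step 1.* Let $\psi_0(x,\lambda)$ and $\psi_1(x,\lambda)$ solve the differential equation $-A\psi=\lambda\psi$ with Cauchy data $(1,0)$ and $(0,1)$ at $x_0$. They are entire in $\lambda$. With $w=x\psi'$, the equation reads
$$xw'=(1-\alpha)w-(\mu x^{2-\alpha-\beta}+\lambda x^{2-\alpha})\psi.$$
Put $h=1+|\lambda|^{1/2}x^{1-\alpha/2}$, $\mathcal E=h|\psi|+|w|$ and $p=|\mu|+2$. Then $x|\mathcal E'|\le ph\,\mathcal E$ almost everywhere on $(0,1)$. Since $x^{-\alpha/2}$ is integrable, Gronwall's lemma gives
$$|\psi_i(x,\lambda)|\le C|x|^{-p}e^{C|\lambda|^{1/2}}.$$
The same bound holds on $D_{5r}$, by Gronwall's lemma along radii for $(1+|\lambda|^{1/2})|\psi|+|\psi'|$.

Write $\psi_i=\sum_k\psi_{i,k}(x)\lambda^k$. Cauchy's estimate on $|\lambda|=(k+1)^2$ gives
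$$|\psi_{i,k}(x)|\le C^{k+1}(k+1)^{-2k}|x|^{-p},\qquad x\in(0,1)\cup D_{5r}.\tag{2.4}$$

*Step 2.* The function $u$ is a finite sum of eigenfunctions, so
$$u(x)=\sum_{k\ge0}\sum_{i=0,1}b_{i,k}\,\psi_{i,k}(x),\qquad b_{i,k}=\big((-A)^ku\big)^{(i)}(x_0).$$
By (2.2), $|b_{i,k}|\le C\Lambda^{2k+2}$. With (2.4), this shows that $|u|\le e^{C\Lambda}$ on $D_{5r}$.

Put $\eta=\sup_{D_r}|u|$. Cauchy's estimates on $k$ nested discs between $D_r$ and $D_{r/2}$ give a second bound, $|b_{i,k}|\le C^{k+1}(k+1)^{2k}\eta$. Use the second bound for $k\le C_1\Lambda$ and the first for $k>C_1\Lambda$, where $C_1$ is a large constant. We obtain
$$|u(x)|\le Cx^{-p}\big(e^{C\Lambda}\eta+e^{-\Lambda}\big),\qquad 0<x<1.\tag{2.5}$$

*Step 3.* By (2.1), $\int_0^au^2\le2\Lambda^2a^\gamma=\frac12$ for $a=(2\Lambda)^{-2/\gamma}$. Integrating the square of (2.5) over $(a,1)$ therefore gives
$$1\le C\Lambda^{2p/\gamma}\big(e^{C\Lambda}\eta+e^{-\Lambda}\big).$$
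Thus $\eta\ge e^{-C\Lambda}$ for large $\Lambda$.

Propagation of smallness [1] states that a holomorphic function on $D_{5r}$ satisfies
$$\sup_{D_r}|u|\le C\big(\sup_{E'}|u|\big)^{\kappa}\big(\sup_{D_{5r}}|u|\big)^{1-\kappa}$$
for every $E'\subset(x_0-r,x_0+r)$ of positive measure. Here $C$ and $\kappa\in(0,1)$ depend only on $|E'|/r$. By Chebyshev's inequality, we can choose $E'\subset E$ of measure $|E|/2$ on which $|u|\le(2/|E|)^{1/2}\|u\|_{L^2(E)}$. It follows that $\|u\|_{L^2(\omega)}\ge e^{-C\Lambda}$, which is (2.3). The stabilization statement then follows from Theorem 1.2. ∎

## 3 Finite time stabilization

We begin with the forecast. The formula is the classical one for the recovery of bounded analytic functions [14]. For an integer $N\ge1$, let
$$\mathcal D_N=\Big\{\frac{5\xi}{1+\xi}:\ \xi\ne0,\ |\arg\xi|<\frac{\pi}{2N}\Big\}\subset\Big\{0<|z|<5,\ |\arg z|<\frac\pi{2N}\Big\}.$$

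**Lemma 3.1.** *Let $N\ge1$ and $0<\varepsilon<1$. There are nodes $r_1,\dots,r_m\in(0,\varepsilon)$ and, for each $\tau\in[1,4]$, real weights $a_j(\tau)$ with sum $1$, such that*
$$\Big\|F(\tau)-\sum_{j=1}^ma_j(\tau)F(r_j)\Big\|\le\varepsilon\sup_{\mathcal D_N}\|F\|$$
*for every bounded holomorphic function $F$ from $\mathcal D_N$ into a Banach space.*

*Proof.* Put
$$\zeta(z)=\Big(\frac z{5-z}\Big)^N,\qquad w(z)=\frac{\zeta(\tau)-\zeta(z)}{\zeta(\tau)+\zeta(z)},\qquad w_*=\frac{\zeta(4)-\zeta(\varepsilon/2)}{\zeta(4)+\zeta(\varepsilon/2)}<1.$$
The map $w$ sends $\mathcal D_N$ conformally onto the unit disc, and $w(\tau)=0$. Let $m$ be the least integer with $2w_*^m\le\varepsilon$. Set $r_j=\frac\varepsilon2\big(1+\frac j{m+1}\big)$, so that $w_j=w(r_j)\in(0,w_*)$. Define
$$a_j=(1-w_j^2)\prod_{i\ne j}\frac{w_i(1-w_iw_j)}{w_i-w_j},\qquad\mathcal B(w)=\prod_j\frac{w_j-w}{1-w_jw}.$$
Regard $F$ as a function of $w$. For $w_*<\varrho<1$, the residue theorem gives
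$$F(\tau)-\sum_ja_jF(r_j)=\frac{\mathcal B(0)}{2\pi i}\oint_{|w|=\varrho}\frac{F\,dw}{w\,\mathcal B(w)}.$$
Letting $\varrho\to1$ bounds the norm of the left side by $w_*^m\sup\|F\|$. The choice $F=1$ shows that $|1-\sum a_j|\le w_*^m$. Adding $1-\sum a_j$ to $a_1$ completes the proof. ∎

**The laws $\mathcal F_\theta$, $\theta\in\{0,1\}$.** For $n\ge1$, put
$$T_n=T\Big(1-\frac1n\Big),\qquad s_n=\frac{T_{n+1}-T_n}5,\qquad N_n=\Big\lceil\exp\big(e^{\sqrt n}/T\big)\Big\rceil.$$
On the stage $[T_n,T_{n+1}]$, write $s=s_n$, $N=N_n$ and $\varepsilon=N^{-9}$. Take the nodes and weights of Lemma 3.1 and set
$$c_j=a_j(2)-2\theta a_j(3)+\theta a_j(4).$$
For $k=1,\dots,N$, apply at time $T_n+k\varepsilon s$ the pulse
$$u_k=-P\sum_jc_j\,y\big(T_n+(k-1)\varepsilon s+r_js\big).\tag{3.1}$$
The rest of the stage is uncontrolled. Since $\sum c_j=1-\theta$, the law $\mathcal F_1$ is noninvasive.

In the next two lemmas we assume the hypotheses of Theorem 1.2, including the invertibility of $A$ when $\theta=1$. We fix an admissible flow $(X,\Phi)$ and use one constant $K$ for (1.5) and Definition 2.1. The constants $C$ and $s_*$ depend on the system, but not on $T$ or $n$.

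Since $e^{\sqrt n}\ge n^2/24$, we have $N\ge e^{1/(240s)}$. So, for small enough $s_*$ and $s\le s_*$, the integer $N$ exceeds any given quantity $Cs^{-C}$. Put
$$g=S(s)-\theta S(2s),\qquad g^2=S(2s)-2\theta S(3s)+\theta S(4s),\qquad W=I-Pg^2.$$
The operator $W$ describes one pulse with a perfect, instantaneous forecast.

**Lemma 3.2.** *For $s\le s_*$ and $0\le k\le N$,*
$$\|W^{k+1}-W^k\|_{X\to X}\le\frac N2,\qquad\|W^k\|_{X\to X}\le N^2,\qquad\|S(s)W^N\|_{H\to H}\le\frac Cs\,e^{Ks^{-\sigma}}N^{-\rho/2}.$$

*Proof.* For small $s$, we have $\|S(s)\|^2\le\frac32$ and $\|I-\theta S(s)\|\le1$ on $H$. Hence $G=gPg$ is self-adjoint with $0\le G\le\frac32$, and $\|I-G\|\le1$. The key identity is
$$gW=(I-G)g.$$
It gives $W^{k+1}-W^k=-Pg(I-G)^kg$, whose norm on $X$ is at most $Cs^{-K}\le N/2$. Summation yields the second bound.

Let $\|v\|=1$ and $w=(I-G)^Nv$. Then $\|w\|\le1$ and
$$\|P^{1/2}gw\|^2=\langle Gw,w\rangle\le\max_{0\le\xi\le3/2}\xi(1-\xi)^{2N}\le\frac1N.$$
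Applying (1.5) to $(I-\theta S(s))w$ gives $\|gw\|\le e^{Ks^{-\sigma}}N^{-\rho/2}$. By taking adjoints,
$$\|gW^N\|=\|(I-G)^Ng\|=\|g(I-G)^N\|\le e^{Ks^{-\sigma}}N^{-\rho/2}.$$
If $\theta=0$, this is the claim. If $\theta=1$, the spectrum of $A$ avoids a neighbourhood of $0$. Then $\|(I-S(s))^{-1}\|\le C/s$, and we use $S(s)=(I-S(s))^{-1}g$. ∎

**Lemma 3.3.** *Apply $\mathcal F_\theta$ to the flow $\Phi$. There is $K_1$, independent of $T$ and $n$, such that the following holds with $\Gamma_n=\exp(K_1s_n^{-\sigma})$. If $\|y(T_n)\|_X\le\Gamma_n^{-1}N_n^{-12}$, then $y$ exists on $[T_n,T_{n+1}]$ and*
$$\|y(T_{n+1})\|_X\le\Gamma_nN_n^{-\rho/2}\|y(T_n)\|_X,\tag{3.2}$$
$$\sup_{[T_n,T_{n+1}]}\|y\|_X+\sum_k\|u_k\|_X\le\Gamma_nN_n^3\|y(T_n)\|_X.\tag{3.3}$$

*Proof. Step 1: long stages.* If $s>s_*$, then $n$, $1/T$ and $N$ are bounded in terms of $s_*$. The weights depend only on $N$, so only finitely many families occur. Iterating property 3 of Definition 2.1 gives $\|\Phi_tv\|_X\le C\|v\|_X$ for $t\le1$ and small $v$. Since $\Gamma_n\ge e^{K_1}$, the lemma holds for these stages when $K_1$ is large.

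*Step 2: the pulses.* Let $s\le s_*$. Put $v_0=y(T_n)$ and $M=N^3\|v_0\|_X$, so that $M\le\varepsilon$. Let $Y_i$ be the state just after the $i$-th pulse, with $Y_0=v_0$, and let $v_i=v_0+u_1+\dots+u_i$. We prove by induction on $k\le N$ that the first $k$ pulses are defined and that
$$\|v_0\|_X+\sum_{i\le k}\|u_i\|_X\le M.\tag{3.4}$$

This is clear for $k=0$. Assume it for some $k$. For $i\le k$,
$$Y_i=S(i\varepsilon s)v_0+\sum_{l=1}^iS\big((i-l)\varepsilon s\big)(u_l+\nu_l),\qquad\nu_l=\Phi_{\varepsilon s}Y_{l-1}-S(\varepsilon s)Y_{l-1}.$$
Property 3 gives $\|\nu_l\|_X\le K\|Y_{l-1}\|_X^2$. Since $NM\le N^{-8}$, induction on $i$ yields
$$\|Y_i\|_X\le KM+NK^2(2KM)^2\le2KM\le\vartheta.$$

By Cauchy's estimate, $\|S(t+r)-S(t)\|_{X\to X}\le Cr/s$ for $s\le t\le5s$ and $0\le r\le s$. All delays in the formula for $Y_i$ are at most $N\varepsilon s$. Therefore
$$\|\Phi_tY_i-S(t)v_i\|_X\le CN\varepsilon M+CNM^2\le CN^{-5}\|v_0\|_X,\qquad s\le t\le5s.\tag{3.5}$$

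Suppose that $k<N$. The function $z\mapsto\Phi_{sz}Y_i$ is holomorphic and bounded by $CM$ on $\mathcal D_N$. Its values at the $r_j$ are the samples used for $u_{i+1}$. Lemma 3.1 and (3.5) give
$$v_{i+1}=Wv_i+e_i,\qquad\|e_i\|_X\le CN^{-5}\|v_0\|_X,\qquad i\le k.$$
By Lemma 3.2,
$$\|v_i-W^iv_0\|_X\le N\cdot N^2\cdot CN^{-5}\|v_0\|_X\le N^{-1}\|v_0\|_X,\qquad i\le k+1.\tag{3.6}$$
Consequently $\|u_i\|_X=\|v_i-v_{i-1}\|_X\le(N/2+2/N)\|v_0\|_X\le N\|v_0\|_X$ for $i\le k+1$. Since $1+N^2\le N^3$, this proves (3.4) for $k+1$.

*Step 3: the end of the stage.* The bound on the $Y_i$ shows that $y$ exists and is bounded by $CM$ on the whole stage. With (3.4), this gives (3.3).

Finally, $y(T_{n+1})=\Phi_tY_N$ with $t=5s-N\varepsilon s\ge4s$. By (3.5), (3.6) and property 1,
$$\|y(T_{n+1})\|_X\le Ks^{-K}\|S(s)W^Nv_0\|_H+CN^{-1}\|v_0\|_X.$$
The last bound of Lemma 3.2 gives (3.2). ∎

### 3.1 Proof of Theorems 1.2 and 1.4

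Put
$$\pi_n=\prod_{j<n}\Gamma_jN_j^{-\rho/2},\qquad C_T=\sup_n\Gamma_nN_n^{12}\pi_n.$$
Since $e^{\sqrt n}\le T\log N_n\le2e^{\sqrt n}$,
$$\log\big(\Gamma_nN_n^{12}\pi_n\big)\le\frac{Cn^{2\sigma+1}}{T^\sigma}+\frac1T\Big(24e^{\sqrt n}-\frac\rho2\sum_{j<n}e^{\sqrt j}\Big).$$
Now $e^{-\sqrt n}\sum_{j<n}e^{\sqrt j}\to\infty$. Thus $C_T<\infty$, and $C_T\le e^{C/T}$ when $\sigma=1$.

Let $\|y_0\|_X\le1/C_T$. By induction, Lemma 3.3 applies on every stage, and
$$\|y(T_n)\|_X\le\pi_n\|y_0\|_X\le\Gamma_n^{-1}N_n^{-12}.$$
The left side of (3.3) is then at most $C_TN_n^{-9}\|y_0\|_X$. For $t\in[T_n,T_{n+1})$ we have $T/(T-t)<n+1$, and
$$\sum_{j\ge n}N_j^{-9}\le N_n^{-2}\le\exp\big(-e^{\sqrt{n+1}}/T\big).$$
This proves (1.4) in $X$ for every admissible flow and all data with $\|y_0\|_X\le1/C_T$.

For Theorem 1.2, take $X=H$ and $\Phi=S$. Homogeneity removes the smallness condition.

For Theorem 1.4(a), use Lemma 2.2 and the estimate (1.5) for $\Delta+V$ quoted in the introduction. Because $\mathcal F_1$ is noninvasive, the pulses computed from $y$ equal those computed from $y-y_e$.

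For Theorem 1.4(b), note that $\|P^{1/2}u\|=\|u\|_{L^2(\omega)}$. Inequality (2.3) for sums of Stokes eigenfunctions is the theorem of Chaves-Silva and Lebeau [5]. Lemmas 2.2 and 2.3 complete the proof. ∎

### 3.2 Two features that cannot be removed

Our laws vary in time and use very many pulses. The first statement below shows that a stationary pointwise linear feedback cannot even give fast exponential decay. The second concerns the abstract class of Theorem 1.2.

**Proposition 3.4.** *(a) Let $A$ be the operator of (1.1), and suppose that $(0,1)\setminus\omega$ contains an open interval. There is $\lambda_*$ such that, for every compactly supported finite real measure $\nu$ on $[0,\infty)$, the equation*
$$y'=Ay+\mathbf 1_\omega\int y(t-r)\,d\nu(r)$$
*has a solution $e^{-\lambda t}\phi\neq0$ with $\lambda\le\lambda_*$.*

*(b) There is a system satisfying (1.5) with $\sigma=1$ such that, for every pointwise law with $k\ge1$ pulses in $[0,t]$, the map $y_0\mapsto y(t)$ has norm at least $\frac12\exp(-t\log^2(4k^2))$.*

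*Proof.* (a) Let $\lambda_*=\langle-A\chi,\chi\rangle$, where $\chi$ is a normalized test function supported outside $\omega$. Let $e(\lambda)$ be the least eigenvalue of $-A-\big(\int e^{\lambda r}d\nu\big)\mathbf 1_\omega$. This function is continuous, at most $\lambda_*$, and bounded below for $\lambda\le0$. Hence $e(\lambda)=\lambda$ for some $\lambda\le\lambda_*$.

(b) Let $H=L^2(\{(\lambda,\xi):\lambda>0,\ e^{-\sqrt\lambda}<\xi<1\})$. Let $A$ and $P$ be multiplication by $-\lambda$ and $\xi$. Then (2.3) holds.

The map $y_0\mapsto y(t)$ is multiplication by a continuous function $U(\lambda,\xi)$. It is a polynomial of degree at most $k$ in $\xi$, and $U(\lambda,0)=e^{-\lambda t}$. Markov's inequality $\max_{[0,1]}|\partial_\xi U|\le2k^2\max_{[0,1]}|U|$ implies
$$\max_{1/(4k^2)\le\xi\le1}|U(\lambda,\xi)|\ge\tfrac12e^{-\lambda t}.$$
Take $\lambda=\log^2(4k^2)$. ∎

For this system, a pointwise law that decays like $e^{-c/(T-t)}$ therefore needs at least $\exp(c'(T-t)^{-1/2})$ pulses up to time $t$, for $t$ near $T$.

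## 4 A feedback for non-self-adjoint systems and its construction

We prove Theorem 1.5. The idea of evaluating a polynomial in unknown plant parameters by linear probing comes from Miller's finite-dimensional work [13].

We keep $T_n$, $s$ and $N$ from Section 3 and move the time origin to $T_n$. Write $v=y(0)$ and $\Pi=\Pi_{2^N}$. The symbol $\Gamma$ denotes quantities $\exp(Cs^{-\sigma})$, with $C$ independent of $T$ and $n$. It suffices to prove (3.2) and (3.3), with $X=H$ and $\rho=\frac12$, and then to repeat Section 3.1. After time is rescaled by $s$, the law below depends only on $N$. As in Step 1 of Lemma 3.3, we may therefore assume $s\le s_*$.

*Step 1: a least-squares problem.* Put $p_i=s+is/N$ and $q_i=3s+is/N$ for $0\le i\le N$. For $h=(h_1,\dots,h_N)\in(\Pi\ell^2)^N$, with Euclidean norm $|h|$, let
$$Y_h(t)=S(t)v+N^{-1/2}\sum_{i\ge1,\ p_i\le t}S(t-p_i)Bh_i.$$
Write its sampled output as
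$$\big(N^{-1/2}\,\Pi QY_h(q_l)\big)_{1\le l\le N}=z+Rh,$$
where $z$ corresponds to $h=0$ and $R$ is a real matrix.

By (i), a control $u$ with $\|u\|_{L^2}\le\Gamma\|v\|$ steers $S(s)v$ to zero over $(s,2s)$. Put $h_i^*=N^{1/2}\,\Pi\int_{p_{i-1}}^{p_i}u$. Then $|h^*|\le\Gamma\|v\|$, and
$$Y_{h^*}(3s)=\sum_i\int_{p_{i-1}}^{p_i}\big[S(3s-p_i)B\Pi-S(3s-r)B\big]u(r)\,dr.$$
By analyticity and (iii), each bracket has norm at most $\Gamma/N$. Hence $|z+Rh^*|\le\Gamma N^{-1}\|v\|$.

Similarly, for any $h$ and $t\in(q_{l-1},q_l]$,
$$\|QY_h(t)-\Pi QY_h(q_l)\|\le\Gamma N^{-1}\|Y_h(2s)\|\le\Gamma N^{-1}(\|v\|+|h|).$$
Applying (ii) on $(3s,4s)$ gives
$$\|Y_h(5s)\|\le\Gamma\big(|z+Rh|+N^{-1}|h|+N^{-1}\|v\|\big).$$

The minimizer of $|z+Rh|^2+N^{-2}|h|^2$ is $\hat h=-(R^{\mathsf T}R+N^{-2}I)^{-1}R^{\mathsf T}z$. Comparison with $h^*$ gives
$$|\hat h|\le\Gamma\|v\|,\qquad\|Y_{\hat h}(5s)\|\le\Gamma N^{-1}\|v\|.\tag{4.1}$$

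*Step 2: reduction to multiplications.* Take $s_*$ so small that the following hold:

* $\|B\|,\|Q\|,\|R\|\le N$ and $|z|\le N\|v\|$;
* $S$ is holomorphic and bounded by $N$ on $s\mathcal D_N$;
* $\|S(t+r)-S(t)\|\le Nr/s$ for $s\le t\le4s$ and $0\le r\le s$.

Fix a real polynomial $\varphi$ with $|\varphi(\xi)-(\xi+N^{-2})^{-1}|\le N^{-3}$ on $[0,N^2]$. Then $\tilde h=-\varphi(R^{\mathsf T}R)R^{\mathsf T}z$ satisfies $|\tilde h-\hat h|\le N^{-1}\|v\|$.

The vector $\tilde h$ is computed from $z$ by a finite program that depends only on $N$. The program uses linear combinations with known coefficients, and a number $J$ of multiplications of a stored number by an entry of $R$. Each entry has the form $N^{-1}\langle QS(\tau s)Be_a,e_b\rangle$, where $(e_a)$ is the canonical basis and $\tau\in[1,4]$, $a$, $b$ are known.

*Step 3: the system performs the multiplications.* Let $\eta>0$ satisfy $(2J+1)\eta^2<1$. Begin the stage with $2J+1$ slots of length $\eta^2s$. Using Lemma 3.1 with $\varepsilon=\eta^2$, the samples of $\langle Qy,e_b\rangle$ in a slot give a forecast with any horizon $\tau s$, $\tau\in[1,4]$.

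The first slot provides $z$. Each multiplication of a stored number $x$ uses two slots. Make the forecast with indices $\tau,b$ in the first slot, apply the probe pulse $\eta xBe_a$ at its end, and repeat the forecast in the second slot. Store the difference of the two forecasts, divided by $N\eta$. All these operations are linear in the measurements.

Let $M$ be $\|v\|$ plus the sum of the norms of all probes. By the bounds in Step 2, the constants in the symbols $O(\cdot)$ below depend *only on $N$*. All delays are at most $(2J+1)\eta^2s$, so every forecast equals
$$\big\langle QS(\tau s)(v+\text{sum of the earlier probes}),e_b\big\rangle+O(\eta^2M).$$
Each multiplication therefore has error $O(\eta M)$. By induction along the program, every stored number is $O(M)$ and lies within $O(\eta M)$ of its exact value. In particular, the probes have total norm $O(\eta M)$.

We can thus fix $\eta$, depending only on $N$, such that $M\le2\|v\|$, the probes have total norm at most $\|v\|/N$, and the computed vector $h$ satisfies $|h-\tilde h|\le\|v\|/N$.

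Finally, apply the pulses $N^{-1/2}Bh_i$ at the times $p_i$. Then $\|y(t)-Y_{\hat h}(t)\|\le CN^{-1}\|v\|$ throughout the stage. Together with (4.1), this proves (3.2) and (3.3). ∎

**Remark 2.** Theorem 1.5 covers $\partial_ty=\nu\Delta y+b\cdot\nabla y+Vy$ with Dirichlet conditions on a smooth bounded connected domain. Here $\nu>0$, $b\in W^{1,\infty}$ and $V\in L^\infty$ are real and unknown. The sensors and actuators may lie in two different cubes inside the domain, with $Q$ and $B$ given by the cosine bases of the cubes, ordered by frequency. Conditions (i) and (ii), with $\sigma=1$, are the classical consequences of global Carleman estimates [7]. Condition (iii) follows from $\|S(t)\|_{L^2\to H^1}+\|S(t)^*\|_{L^2\to H^1}\le Ct^{-1/2}$.

## 5 Conclusions and possible extensions

To stabilize (1.1) in finite time, one needs neither the parameters $\alpha,\beta,\mu$ nor the position of $\omega$, and no information has to pass between points of $\omega$. The observation estimate at one time enters the proof but not the feedback.

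The weights are very large, and we claim no robustness to measurement noise. The nonlinear results are local. We do not know whether one pointwise law can handle all drifts in dimension $d\ge2$, or whether analyticity of $f$ can be removed from Theorem 1.4.
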